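# Sharp Stationarity Floors for Sparse Block Probes in the Many-Block Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

PolyStep (Le, 2026) probes one parameter block at a time and moves all blocks together. Its stationarity bound has a coupling floor, which disappears if every probe also perturbs all the other blocks. We determine what remains when each other block is perturbed only with probability $p=1-\alpha$. We assume 1-Lipschitz losses bounded below, exact evaluations, a fixed probe law, vanishing steps, and a temperature tuned above a fixed positive level. As the number of blocks grows, the worst-case squared Goldstein gradient norm tends to $\alpha$. On convex losses with $d$-dimensional blocks it tends to $\alpha^2/(\alpha+\kappa_d p)$. Here $\kappa_d$ is the sharp constant of a mean–median inequality for convex gradients, which we compute in every dimension; $\kappa_1=1$ and $\kappa_d\sim2\log d/d$. The upper bounds hold for every number of blocks and need no smoothness. On the matching examples, iterates with small steps climb the loss with high probability. The first floor also binds every method that has equally sparse probes, makes subexponentially many evaluations, and stays in place while all observed costs tie.

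## 1 Introduction

Forward-only optimizers learn about a loss by perturbing its parameters. Many perturb only a few parameters in each evaluation and then assemble a joint update from the results. At a kink, the slopes measured in different blocks can belong to different branches of the loss. The assembled direction then need not be close to any subgradient.

Le (2026) isolates this effect for PolyStep, which compares rotated polytope probes inside each of $P$ blocks. The stationarity bound in Theorem 4.8 of that paper has a coupling term of order $P^3\delta^4\Lambda_3^2$. Here $\delta$ is the probe scale and $\Lambda_3$ is a third-order constant, which can be infinite for a Lipschitz loss. Proposition 4.7 removes the term by adding a random *background* to all the other blocks. This suggests a question: *how much of the background is needed, and what is lost by omitting the rest?*

We give each block a background with probability $p=1-\alpha$. For $0\le p<1$, the answer is expressed by

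$$B(\kappa)=\frac{\alpha^2}{\alpha+\kappa p},\qquad\text{so that}\quad B(0)=\alpha,\quad B(1)=\alpha^2. \tag{1}$$

Our results concern exactly evaluated 1-Lipschitz losses that are bounded below.

- **An upper bound without smoothness.** The time-averaged expected squared Goldstein gradient norm is at most $B(0)$, plus terms that vanish with high temperature and a long run of small steps. For convex losses the floor is $B(\kappa_d)$. We obtain $\kappa_d$ by solving an obstacle problem on the sphere (Sections 4.1–4.2).
- **Matching examples.** Both floors are attained as $P\to\infty$, for fixed $p$, $d$, and probe law, at all temperatures above a fixed positive level. Started near the origin with small steps, the iterates stay in a valley and climb it with high probability (Section 4.3).
- **A lower bound for arbitrary sparse probes.** Subexponentially many adaptive probes, each changing at most $k$ blocks, can fail to distinguish a plateau from a slope of nearly $\sqrt{1-k/P}$. The masked background is therefore asymptotically optimal among such methods that stay in place on tied costs (Section 4.4).

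For example, perturbing 99% of the blocks still leaves a limiting worst-case gradient norm of one tenth of the Lipschitz constant. On convex losses with $d=8$, that figure is about $0.018$.

## 2 Problem Setting

The parameters are $x=(x_1,\ldots,x_P)$, with $P\ge2$ and $x_i\in\mathbb R^d$. Our $d$ is Le's $d_p$. The map $\iota_i$ places a vector in block $i$. Norms are Euclidean, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. Throughout, $e\in\mathbb R^d$ is a fixed unit vector and $\theta$ is uniform on the unit sphere of $\mathbb R^d$.

Let $\mathcal L$ be the class of 1-Lipschitz losses bounded below, and let $\mathcal C$ be its convex members. A $G$-Lipschitz loss reduces to this case after dividing the loss and the temperature by $G$.

The probe radius $\rho$ has a fixed law on $[\rho_-,\rho_+]$, with $\rho_->0$. It may be constant. Put $r=(\sqrt P+1)\rho_+$. The Goldstein subdifferential $\partial_rL(x)$ is the closed convex hull of the Clarke subgradients in the closed ball of radius $r$ about $x$. We measure stationarity by

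$$\sigma(x)=\operatorname{dist}(0,\partial_rL(x)).$$

We use two standard facts.

1. The average of $\nabla L$ under any density supported in this ball belongs to $\partial_rL(x)$. In particular, lower bounds on $\sigma$ also apply to the gradient of Le's joint smoothing.
2. If $L$ increases at constant rate $\gamma$ along a fixed unit vector throughout a neighborhood of the ball, then $\sigma(x)\ge\gamma$.

## 3 Algorithm

### 3.1 Masked Backgrounds

Let $W$ have Le's tail-kernel law: draw a radius from the size-biased law of $\rho$, then draw uniformly from the ball of that radius. Write $Z=\mathbb E\rho/d$. The background is

$$U=(\xi_1W_1,\ldots,\xi_PW_P),$$

where the $W_j$ are copies of $W$, the $\xi_j$ are Bernoulli$(p)$, and all are independent. Let $U_{-i}$ denote $U$ with block $i$ set to zero.

Fix a frame of $V$ unit vectors summing to zero, such as a simplex or an orthoplex. At each step, independently draw $U$, $\rho$, and a Haar-rotated copy $(u_{iv})_v$ of the frame for each block. When $d=1$, the rotation is a random sign. With temperature $\varepsilon$ and step $\ell$, set

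$$C_{iv}=L(x+U_{-i}+\rho\,\iota_iu_{iv}),\qquad
D_i=\frac{\sum_ve^{-C_{iv}/\varepsilon}u_{iv}}{\sum_ve^{-C_{iv}/\varepsilon}},\qquad
x_i^+=x_i+\ell D_i. \tag{2}$$

At $p=0$ this is the core PolyStep update with one radius per vertex. At $p=1$ it is Le's joint-background variant. We take $0\le p<1$.

For a class $\mathcal F$ of losses, fix $\varepsilon_0,\ell_*>0$ and define the *floor*

$$\mathrm{Fl}_P(\mathcal F)=\inf_{\varepsilon\ge\varepsilon_0}\ \sup_{L\in\mathcal F}\ \limsup_{T\to\infty}\ \frac1T\sum_{t<T}\mathbb E\,\sigma(x^t)^2 .$$

The run of length $T$ starts at $x^0=0$ and uses $\ell=\ell_*/\sqrt T$, as in Le's finite-horizon bound.

### 3.2 The Mean Direction

Let $F_i(x)=\mathbb ED_i$, and let $\Delta_i=\max_vC_{iv}-\min_vC_{iv}$. With $W$ independent of $U$, define the linear field

$$\Phi_i(x)=\mathbb E\,\nabla_iL(x+U_{-i}+\iota_iW).$$

The block derivative exists almost surely because each slice of $L$ is Lipschitz. The next lemma is the Lipschitz case of Le's Theorem 4.5, with a convenient form of the remainder.

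**Lemma 3.1 (Linearization).** We have

$$\Phi_i(x)=\frac1Z\,\mathbb E\big[L(x+U_{-i}+\rho\,\iota_i\theta)\,\theta\big],\qquad
\Big\|F_i+\frac Z\varepsilon\Phi_i\Big\|\le\frac{\mathbb E\Delta_i^2}{4\varepsilon^2}. \tag{3}$$

*Proof.* Fix $U_{-i}$ and $\rho$. By the divergence theorem, the spherical average in (3) is $\rho/d$ times the average block gradient over the ball of radius $\rho$ (Flaxman et al., 2005). Averaging over $\rho$ gives the identity.

Now multiply the cost row by $s\in[0,1]$. Call the resulting weights $\omega_v$ and the direction $D(s)$. Then $D(0)=0$ and $D'(0)=-(V\varepsilon)^{-1}\sum_vC_{iv}u_{iv}$. With $\bar C=\sum_v\omega_vC_{iv}$,

$$D''(s)=\varepsilon^{-2}\sum_v\omega_v(C_{iv}-\bar C)^2(u_{iv}-D(s)).$$

The weighted variance of the costs is at most $\Delta_i^2/4$, so $\|D''\|\le\Delta_i^2/(2\varepsilon^2)$. Taylor's theorem gives the bound. ∎

## 4 Theoretical Analysis

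A block is updated using the slopes it has when it is perturbed. The smoothed loss also depends on the slopes it has when it is left in place. We first bound how far these can differ under convexity. We then turn that bound into a stationarity theorem and show that its constants cannot be lowered.

### 4.1 A Mean–Median Inequality for Convex Gradients

For $d\ge2$ and $-1\le\tau<1$, define

$$Y(\tau)=\sum_{n\ge0}c_n\Big(\frac{1+\tau}2\Big)^n,\qquad c_0=1,\qquad
\frac{c_{n+1}}{c_n}=\frac{n^2+(d-2)n+1}{(n+1)\big(n+\frac{d-1}2\big)} .$$

Appendix A shows that $Y(\tau)=\tau Y'(\tau)$ has a unique root $\tau_d\in(0,1)$. Writing $\tau=\langle\theta,e\rangle$, set

$$\beta_d=d\,\mathbb E\big[\tau^2\mathbf 1\{\tau\ge\tau_d\}\big],\qquad \kappa_d=\frac{\beta_d}{1-\beta_d}.$$

Thus $0<\beta_d<1/2$. For $d=1$, set $\beta_1=1/2$ and $\kappa_1=1$. Numerically, $\kappa_2\approx0.68$ and $\kappa_8\approx0.31$.

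**Theorem 4.1 (Sharp mean–median inequality).** Let $W$ be any bounded, spherically symmetric random vector in $\mathbb R^d$ with no atom at zero. Every convex $C^1$ function $\phi$ satisfies

$$\kappa_d\,\|\nabla\phi(0)-\mathbb E\nabla\phi(W)\|^2\le\operatorname{Var}\nabla\phi(W). \tag{4}$$

For each such $W$, the constant is optimal, even among strongly convex $\phi$ with Lipschitz gradient. Moreover, $\kappa_d\sim2\log d/d$ as $d\to\infty$.

*Proof.* First let $d\ge2$. Put $y(\tau)=\tau$ for $\tau\ge\tau_d$ and $y(\tau)=Y(\tau)/Y'(\tau_d)$ otherwise. Let

$$H(u)=\|u\|\,y\big(\langle u,e\rangle/\|u\|\big),\qquad H(0)=0.$$

Appendix A verifies that $H$ is convex, and that it is positive and $C^1$ away from zero. It also shows that every Lipschitz $\psi$ on the sphere satisfies

$$\mathbb E\big[\langle\nabla_S\psi,\nabla_SH\rangle+\psi H\big]=d\,\mathbb E\big[\psi\,\tau\mathbf 1\{\tau\ge\tau_d\}\big], \tag{5}$$

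where $\nabla_S$ is the spherical gradient. Note that $\nabla H(\theta)=\nabla_SH+H\theta$. Taking $\psi$ linear, and then $\psi=H$, gives

$$\mathbb E\nabla H(W)=\beta_de,\qquad \mathbb E\|\nabla H(W)\|^2=\beta_d. \tag{6}$$

Fix $s>0$ and take $\psi(\theta)=(\phi(s\theta)-\phi(0))/s$. The tangential part of $\nabla\phi(s\theta)$ is $\nabla_S\psi$. Convexity gives

$$\langle\nabla\phi(s\theta),\theta\rangle\ge\psi(\theta)\ge\langle\nabla\phi(0),\theta\rangle.$$

Use the first inequality on the left of (5) and the second on the right. Averaging over $s=\|W\|$ yields

$$\mathbb E\langle\nabla\phi(W),\nabla H(W)\rangle\ge\beta_d\langle\nabla\phi(0),e\rangle. \tag{7}$$

For $d=1$, take $e=1$ and $H(u)=\max\{u,0\}$. Then (6) is immediate, and (7) holds because $\phi'$ is nondecreasing.

After subtracting a linear function and applying an orthogonal change of variables, we may assume that $\mathbb E\nabla\phi(W)=0$ and $\nabla\phi(0)=me$ with $m\ge0$. Then

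$$\beta_dm\le\mathbb E\langle\nabla\phi(W),\nabla H(W)-\beta_de\rangle
\le\sqrt{\operatorname{Var}\nabla\phi(W)}\,\sqrt{\beta_d(1-\beta_d)},$$

which proves (4).

For optimality, smoothly mollify $H$ at radius $\eta^2$ to obtain $H_\eta$, and put

$$\phi_\eta(u)=H_\eta(u+\eta e)+\eta\|u\|^2/2.$$

This function is strongly convex with Lipschitz gradient. Since $\nabla H=e$ on an open cone about $e$, we have $\nabla\phi_\eta(0)=e$ for small $\eta$. Also $\nabla\phi_\eta(W)\to\nabla H(W)$ boundedly as $\eta\to0$. By (6), the variance in (4) tends to $\beta_d(1-\beta_d)$ and the squared distance tends to $(1-\beta_d)^2$. Their ratio tends to $\kappa_d$. Appendix A proves the asymptotic formula. ∎

For $d=1$, $\phi'(0)$ is a median of $\phi'(W)$, and (4) is the inequality of Hotelling and Solomons (1932).

### 4.2 Stationarity Without Transverse Regularity

From now on, $(\mathcal F,\kappa)$ denotes either $(\mathcal L,0)$ or $(\mathcal C,\kappa_d)$, and $B=B(\kappa)$.

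The discrepancy between the block field and a joint gradient contributes to the variance of the gradient. The Lipschitz bound limits this variance summed over all blocks, so the resulting estimate has no factor of $P$.

**Proposition 4.2 (Variance bound for the block discrepancy).** Let $0<p<1$, and let $f\in\mathcal F$ be $C^1$, with linear field $\Phi^f$. Put $g(x)=\mathbb E\nabla f(x+U)$. Then

$$\|g-\Phi^f\|^2\le\frac B{1-B}\,(1-\|g\|^2),\qquad
\|g\|^2\le B+2(1-B)\langle g,\Phi^f\rangle. \tag{8}$$

*Proof.* Let $X=\nabla f(x+U)$. Then $\Phi^f_i=\mathbb E[X_i\mid\xi_i=1]$. Set $q_i=\mathbb E[X_i\mid\xi_i=0]-\Phi^f_i$, so that $g-\Phi^f=\alpha q$. The law of total variance gives

$$\operatorname{Var}X_i\ge\alpha p\|q_i\|^2+p\operatorname{Var}(X_i\mid\xi_i=1).$$

If $f$ is convex, apply (4) to the slice $u\mapsto f(x+U_{-i}+\iota_iu)$. Averaging over $U_{-i}$ and using Jensen's inequality gives $\operatorname{Var}(X_i\mid\xi_i=1)\ge\kappa_d\|q_i\|^2$. In both classes, therefore,

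$$1-\|g\|^2\ge\sum_i\operatorname{Var}X_i\ge p(\alpha+\kappa)\|q\|^2.$$

The first claim follows because $B/(1-B)=\alpha^2/(p(\alpha+\kappa))$. The second follows from $2\langle g,\Phi^f\rangle\ge\|g\|^2-\|g-\Phi^f\|^2$. ∎

**Theorem 4.3 (Stationarity with a masked background).** Let $L\in\mathcal F$ and $\varepsilon\ge\rho_+$. Run (2) from any $x^0$ with constant step $\ell>0$, and put $A=L(x^0)-\inf L+r$. Then

$$\frac1T\sum_{t<T}\mathbb E\,\sigma(x^t)^2\le B+\frac{4\sqrt P\rho_+^2}{Z\varepsilon}+\frac{2A\varepsilon}{Z\ell T}+\frac{P^2d\,\varepsilon^2\ell}{Z\rho_+^2}. \tag{9}$$

For $\ell=\ell_*/\sqrt T$, the last two terms are $O(T^{-1/2})$.

*Proof.* If $p=0$, then $B=1$ and the claim is immediate. Otherwise let $\eta=\rho_+^2/\varepsilon\le\rho_+$, and let $f$ be the average of $L$ over balls of radius $\eta$ in $\mathbb R^{Pd}$. Then $f\in\mathcal F$ and $|f-L|\le\eta$. The sphere-to-ball identity shows that $\nabla f$ is $(Pd/\eta)$-Lipschitz.

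Put $\widetilde L(x)=\mathbb Ef(x+U)$ and $g=\nabla\widetilde L$. Then $\sigma\le\|g\|\le1$ and $\widetilde L(x^0)-\inf\widetilde L\le A$. By (3), $\|\Phi_i-\Phi_i^f\|\le\eta/Z$. Since $\Delta_i\le2\rho_+$, the same lemma gives

$$F=-\frac Z\varepsilon(\Phi^f+E),\qquad\|E\|\le\frac{2\sqrt P\rho_+^2}{Z\varepsilon}.$$

Each step has squared length at most $P\ell^2$. The descent lemma yields

$$\mathbb E\big[\widetilde L(x^{t+1})-\widetilde L(x^t)\mid x^t\big]\le-\frac{Z\ell}\varepsilon\Big(\langle g,\Phi^f\rangle(x^t)-\frac{2\sqrt P\rho_+^2}{Z\varepsilon}\Big)+\frac{P^2d\,\ell^2}{2\eta}.$$

After telescoping, twice the time average of $\mathbb E\langle g,\Phi^f\rangle$ is at most the sum of the last three terms in (9). Now apply (8). ∎

### 4.3 Losses That Attain the Floor

Below the floor, (8) permits the mean update to point uphill. The next theorem shows that the random iterates can do so throughout a run.

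**Theorem 4.4 (Ascent at the floor).** Fix $p\in[0,1)$, $d$, the frame, the radius law, $\varepsilon_0>0$, and $\zeta\in(0,B)$. There is $c>0$ such that, for every sufficiently large $P$, some $L\in\mathcal F$ has the following property.

Take any $\varepsilon\ge\varepsilon_0$, any start with $\|x^0\|\le c$, any deterministic nonincreasing steps $\ell_t>0$, and any horizon $1\le T\le\infty$. With probability at least

$$1-P^2\sum_{t<T}\exp\Big(-\frac c{\varepsilon\sqrt P\,\ell_t}\Big), \tag{10}$$

every $t<T$ satisfies

$$\sigma(x^t)^2\ge B-\zeta,\qquad L(x^t)\ge L(x^0)+\frac c\varepsilon\sum_{s<t}\ell_s-2\sqrt P .$$

Appendix B gives the proof. Both examples are valleys along the diagonal $x_1=\cdots=x_P$. The blocks that a probe leaves in place carry the true slope. Each perturbed block sees a small slope of the opposite sign, together with a pull toward the diagonal. The general example is a tilted trimmed mean. The convex example is built from a near-extremal function for Theorem 4.1.

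For Le's decreasing schedule $\ell_t=\ell_0(t+1)^{-0.6}$, the infinite sum in (10) tends to zero with $\ell_0$. Taking $\ell_0$ small therefore makes $L(x^t)\to+\infty$ with probability arbitrarily close to one.

**Corollary 4.5 (The limiting floors).** Fix $p\in[0,1)$, $d$, the frame, the radius law, $\varepsilon_0$, and $\ell_*$. Then

$$\lim_{P\to\infty}\mathrm{Fl}_P(\mathcal L)=1-p,\qquad
\lim_{P\to\infty}\mathrm{Fl}_P(\mathcal C)=\frac{(1-p)^2}{1-p+\kappa_dp}.$$

Each limit is also an upper bound for every finite $P$.

*Proof.* In (9), let $T\to\infty$ and then $\varepsilon\to\infty$. Conversely, for $\ell_t=\ell_*/\sqrt T$, the probability (10) tends to one as $T\to\infty$. Hence $\mathrm{Fl}_P(\mathcal F)\ge B-\zeta$ for all large $P$. ∎

### 4.4 Arbitrary Sparse Probes

A different method could choose its blocks, directions, and radii adaptively. We now allow all such choices.

**Theorem 4.6 (Slopes hidden from sparse probes).** Let $1\le k<P$ and $0<\zeta<1-k/P$. Consider a randomized procedure that adaptively evaluates a loss at no more than $N$ points, each with at most $k$ nonzero blocks.

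(a) Some $L\in\mathcal L$ has $\sigma(0)^2\ge1-k/P-\zeta$, yet all answers are zero with probability at least $1-2Ne^{-\zeta^2P/2}$.

(b) Some $L\in\mathcal C$ has $\sigma(0)^2\ge(1-k/P-\zeta)^2$, yet with at least the same probability all answers agree with $P^{-1/2}\sum_j|\langle x_j,e\rangle|$, a loss minimized at zero.

*Proof.* Draw independent uniform signs $\chi_j$. Put $s_j=\chi_j\langle x_j,e\rangle$, with order statistics $s_{(1)}\le\cdots\le s_{(P)}$. For $n=\lfloor(k+\zeta P)/2\rfloor<P/2$, define

$$L_{\rm a}=\frac1{\sqrt{P-2n}}\sum_{n<j\le P-n}s_{(j)},\qquad
L_{\rm b}=\frac1{\sqrt P}\Big(\sum_{j>n}s_{(j)}-\sum_{j\le n}s_{(j)}\Big).$$

Sorting is 1-Lipschitz, so both losses are 1-Lipschitz. By the rearrangement inequality, $L_{\rm b}$ is a maximum of linear functions and hence convex. Along the unit vector $(\chi_je)_j/\sqrt P$, the two losses have constant slopes $\sqrt{1-2n/P}$ and $1-2n/P$. This gives the bounds on $\sigma(0)$.

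If at most $n$ of the $s_j$ are positive and at most $n$ are negative, then $L_{\rm a}=0$ and $L_{\rm b}=P^{-1/2}\sum_j|s_j|$. At a fixed point with at most $k$ nonzero blocks, Hoeffding's inequality shows that this condition fails with probability at most $2e^{-\zeta^2P/2}$.

Fix the procedure's randomness and run it on the reference loss in (a) or (b). Its queries are independent of the signs. If they all satisfy the condition, induction shows that the run on the hidden loss is identical. A union bound, followed by averaging, gives a fixed choice of signs with the stated probability. Finally, take the maximum of the loss and $-r-1$. This makes it bounded below without changing $\sigma(0)$ or the matching answers. ∎

Suppose a method probes at most $k$ blocks around its iterate and stays in place while all observed costs tie. Le's Theorem B.1 gives the latter property for every label-symmetric row-wise rule on a centered frame. By part (a), such a method can be held at its starting point for exponentially many evaluations.

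The masked update matches this bound. For $\zeta<k/P$ and $p=k/P-\zeta$, a step perturbs more than $k$ blocks with probability at most $e^{-2\zeta^2P}$. Fix $d$, $\zeta$, and the radius law, and let the initial gap be polynomial in $P$. Then (9) reaches $1-k/P+2\zeta$ in polynomially many steps. Skipping oversized masks changes that run only with exponentially small probability.

When $d=1$, part (b) likewise agrees with the convex floor $B(1)=\alpha^2$.

## 5 Related Work

### 5.1 Gradient-Free Optimization

The closest work is Le (2026), from which we take the update, the tail kernel, the block discrepancy, and the idea of a background. That paper gives a cubic example attaining its $P^3$ factor. Nguyen et al. (2026) extend the analysis to decision-focused learning and momentum, with a residual that still includes block interactions. On Lipschitz losses, we replace the third-order term by a constant depending only on $p$ and $d$, and show that it is optimal as $P\to\infty$.

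With unrestricted perturbations, randomized smoothing reaches any Goldstein tolerance (Lin et al., 2022; Kornowski and Shamir, 2024). Xia and Yuan (2026) give a matching query lower bound for stochastic objectives. The smoothing-and-descent argument in Theorem 4.3 follows this literature. Our restriction is on the support of the probes, and it limits the attainable tolerance itself.

The qualitative failure of coordinate information at kinks is classical. Coordinate minimization can stall on a nonsmooth convex function (Warga, 1963). Khan and Yuan (2020) show that centered coordinate directional derivatives produce a subgradient in two variables, and that this can fail in three. Sparse perturbations have since been used for fine-tuning (Liu et al., 2024). Our results quantify the obstruction at every fixed perturbation density below one.

### 5.2 Medians and Trimmed Means

The example in Theorem 4.6 uses the familiar insensitivity of trimmed means to outliers. The gain from random signs parallels dense error correction (Wright and Ma, 2010) and regression with oblivious outliers (d'Orsi et al., 2021).

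In Theorem 4.1, $\nabla\phi(0)$ is a transport median of $\nabla\phi(W)$ in the sense of Chernozhukov et al. (2017). The theorem therefore extends the Hotelling–Solomons inequality to that median. We know of no earlier determination of the constant for $d\ge2$. The confinement argument in Appendix B uses standard exponential drift estimates (Hajek, 1982).

## 6 Discussion

### 6.1 What the Analysis Explains

A Lipschitz loss can concentrate its gradient on the fraction $\alpha$ of blocks that a probe leaves untouched. Averaging over masks then gives a gradient of norm $\sqrt\alpha$ that the perturbed blocks do not see. A convex loss must also spend part of its Lipschitz budget on the perturbed blocks, and $\kappa_d$ is the least it can spend. Since $\kappa_d\sim2\log d/d$, convexity helps substantially in large blocks only when $\alpha$ is of order $\log d/d$ or smaller.

### 6.2 Limitations

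The upper bound does not cover jumps or minibatch noise. The matching examples take $P\to\infty$ with $p$ and $d$ fixed, and the convex example depends on the radius law. They require small steps and do not cover temperatures that vanish with $P$. Theorem 4.6 does not prevent a method from escaping by adding dense noise to its iterate. All results are worst-case statements and make no prediction about trained networks.

### 6.3 Questions Suggested by the Results

For $d\ge2$, the convex floor of the masked update exceeds the general bound in Theorem 4.6(b). Probe laws that adapt their shape within each block might close this gap. It would also be useful to know the floor when steps are comparable to the probe radius, since the noise in the iterate may then act as a background.

## 7 Conclusion

We determined the many-block stationarity floor of PolyStep with a partial background, for Lipschitz and convex Lipschitz losses under small steps and a temperature bounded away from zero. A variance decomposition gives the upper bounds, and a sharp inequality for convex gradients supplies the convex constant. In this regime, omitting any fixed fraction of the background permits sustained ascent, even on a convex loss.

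## Appendix A: The Extremal Function

Let $d\ge2$.

**The contact point.** The series for $Y$ converges on $[-1,1)$ and has positive coefficients, so $Y,Y',Y''>0$. Comparing coefficients gives

$$(1-\tau^2)Y''-(d-1)\tau Y'=Y. \tag{11}$$

Thus $(1-\tau^2)^{(d-1)/2}Y'$ is increasing, and $Y'\to\infty$ as $\tau\to1$.

The function $Y-\tau Y'$ is positive on $[-1,0]$ and strictly decreasing on $(0,1)$. If it stayed nonnegative, $Y/\tau$ would be nonincreasing on $(0,1)$. Then $Y'\le Y/\tau$ would be bounded near one, a contradiction. Hence $\tau_d$ exists and is unique.

**Convexity.** The two pieces of $y$ agree in value and slope at $\tau_d$. So $y\in C^{1,1}$, with $y>0$, $y-\tau y'\ge0$, and $y''\ge0$ almost everywhere. For $u=\|u\|\theta$, differentiation gives

$$\|u\|\,\nabla^2H(u)=(y-\tau y')(I-\theta\theta^\top)+y''\,(e-\tau\theta)(e-\tau\theta)^\top\succeq0$$

almost everywhere. Therefore $H$ is convex on every line missing the origin, and by continuity on every line.

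**Proof of (5).** The left side of (11) is the spherical Laplacian $\Delta_S$ of $Y(\tau)$. Also $\Delta_S\tau=-(d-1)\tau$. Hence, almost everywhere on the sphere,

$$(1-\Delta_S)H=d\,\tau\mathbf 1\{\tau\ge\tau_d\}.$$

Since $H$ is $C^{1,1}$ there, integration by parts proves (5). Convexity of $y$ also gives $H\ge\tau$, so $H$ solves the obstacle problem for $1-\Delta_S$ with obstacle $\tau$.

**Asymptotics.** Apply (5) and Cauchy–Schwarz to $\psi=\max\{b,\tau\}$, where $0<b<1$. Using (6) and $\|\nabla_S\tau\|^2+\tau^2=1$, we obtain

$$\beta_d\le\mathbb E\big[\|\nabla_S\psi\|^2+\psi^2\big]\le b^2+\Pr(\tau\ge b)\le b^2+e^{-db^2/2}.$$

The last step is the spherical cap bound (Ball, 1997, Lemma 2.2). Taking $b^2=2\log d/d$ gives $\beta_d\le(2\log d+1)/d$.

Conversely, (6) gives $\mathbb EH(\theta)\le\sqrt{\beta_d}$. The spherical Poincaré inequality gives $\operatorname{Var}H(\theta)\le\beta_d/(d-1)$. Since $H\ge\tau$, Chebyshev's inequality yields, for each $\eta>0$,

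$$\Pr\big(\tau\ge(1+\eta)\sqrt{\beta_d}\big)\le\frac1{\eta^2(d-1)}.$$

The density of $\tau$ is proportional to $(1-\tau^2)^{(d-3)/2}$, so $\Pr(\tau\ge\sqrt{2a\log d/d})=d^{-a+o(1)}$ for fixed $a>0$. For $a<1$ and large $d$, this forces $(1+\eta)^2\beta_d\ge2a\log d/d$. Letting $a\uparrow1$ and $\eta\downarrow0$ proves $\kappa_d\sim\beta_d\sim2\log d/d$. ∎

## Appendix B: Proof of Theorem 4.4

Write $\bar x=P^{-1}\sum_jx_j$. Constants may depend on the quantities fixed in the theorem, but not on $P$ or $\varepsilon$. Terms $o(1)$ vanish as $P\to\infty$, uniformly in the points and block indices considered.

Let $\pi$ be either the identity on $\mathbb R^d$ or the orthogonal projection onto $\mathbb Re$. For large $P$, we construct a 1-Lipschitz loss that depends only on $(\pi x_j)_j$, vanishes at zero, and satisfies

$$L(x_1+v,\ldots,x_P+v)=L(x)+\gamma\sqrt P\langle v,e\rangle\quad(v\in\mathbb R^d),\qquad \gamma\ge\sqrt{B-\zeta}. \tag{12}$$

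Then $\sigma\ge\gamma$ everywhere. We also find constants $w\in(0,1/2]$ and $h_0>0$ such that the following hold on the tube $\mathcal T=\{\max_{i,j}\|\pi(x_i-x_j)\|\le w\}$:

- **(V1)** $\sqrt P\,\langle\Phi_i,e\rangle\le-2h_0$.
- **(V2)** $\sqrt P\,\langle\Phi_i-\Phi_j,\pi(x_i-x_j)\rangle\ge2h_0w$ whenever $\|\pi(x_i-x_j)\|\ge w/4$.
- **(V3)** $\mathbb E\Delta_i^2=O(1/P)$.

Each construction fixes a small $\lambda\in(0,\alpha/4)$, then $w$, and finally takes $P$ large. Section B.3 deduces the theorem and truncates the loss from below.

### B.1 A Lipschitz Valley

Let $\pi$ project onto $\mathbb Re$, and put $s_j=\langle x_j,e\rangle$. Take $n=\lceil(p/2+\lambda)P\rceil$ and $J=\lceil2/\lambda\rceil$. Define

$$a_j=\begin{cases}-\lambda,&j\le n,\\ \min\{1,(P-n+1-j)_+/J\},&j>n,\end{cases}
\qquad L(x)=\frac1{\|a\|}\sum_ja_js_{(j)} .$$

This loss is 1-Lipschitz and satisfies the identity in (12) with $\gamma=\sum_ja_j/(\|a\|\sqrt P)$. Both $P^{-1}\sum_ja_j$ and $P^{-1}\|a\|^2$ equal $\alpha+O(\lambda)+o(1)$. Hence $\gamma\ge\sqrt{\alpha-\zeta}$ for small $\lambda$ and large $P$. Each slice is $\|a\|^{-1}$-Lipschitz, which gives (V3).

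Let $\Gamma$ be the distribution function of $\langle W,e\rangle$. Then $\Gamma(0)=1/2$. Because $W$ is a mixture of uniform balls with radii at least $\rho_-$, the derivative $\Gamma'$ is continuous and positive near zero.

For row $i$, sort the values $s_l+\langle U_l,e\rangle$, $l\ne i$, as $q^i_1\le\cdots\le q^i_{P-1}$. When block $i$ has value $s$, the derivative of $\|a\|L$ in $s$ is $a_1+\sum_m(a_{m+1}-a_m)\mathbf 1\{s>q_m^i\}$ almost everywhere. Therefore

$$\|a\|\langle\Phi_i,e\rangle=\mathbb E\Big[-\lambda+(1+\lambda)\Gamma(s_i-q_n^i)-\frac1J\sum_{m=P-n-J+1}^{P-n}\Gamma(s_i-q_m^i)\Big]. \tag{13}$$

With probability $1-o(1)$, fewer than $n$ of the background values $\langle U_l,e\rangle$ are positive and fewer than $n$ are negative. On this event, every $q_m^i$ in (13) lies between $\min_ls_l$ and $\max_ls_l$. For $x\in\mathcal T$, all arguments of $\Gamma$ then lie in $[-w,w]$. Thus (13) equals $-\lambda/2+O(w)+o(1)$, which gives (V1) for small $w$.

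For (V2), suppose $s_i-s_j=b>0$. Couple the two rows so that the background of $j$ in row $i$ equals that of $i$ in row $j$, with all other backgrounds shared. The event above is then the same for both rows. The list for row $j$ arises from the list for row $i$ by raising one entry by $b$. Hence the differences $q_m^j-q_m^i$ are nonnegative and sum to $b$.

Let $k_-$ and $k_+$ be the minimum and maximum of $\Gamma'$ on $[-w,w]$. Subtracting the two instances of (13) gives

$$\|a\|\langle\Phi_i-\Phi_j,e\rangle\ge\big[(1+\lambda)k_--(1+1/J)k_+\big]\,b-o(1).$$

Since $1/J\le\lambda/2$, the bracket is positive for small $w$. This proves (V2), after decreasing $h_0$ if necessary.

### B.2 A Convex Valley

Let $\pi$ be the identity. Take a near-extremal function from Theorem 4.1. After multiplying it by a constant, changing variables orthogonally, and adding a linear function, we obtain $\phi$ with

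$$\nabla\phi(0)=(1-\lambda)e,\qquad\mathbb E\nabla\phi(W)=-\lambda e,\qquad\operatorname{Var}\nabla\phi(W)\le\kappa_d+\lambda .$$

It is $\mu$-strongly convex and has a $\Lambda$-Lipschitz gradient, for some $\mu,\Lambda>0$. Set

$$b=\mathbb E\nabla\phi(U_1)=(\alpha-\lambda)e,\qquad M^2=\mathbb E\|\nabla\phi(U_1)\|^2\le\alpha+\kappa_dp+2\lambda,$$

and define the convex function

$$\Psi(x)=\sum_j\phi(x_j-\bar x)+P\langle b,\bar x\rangle .$$

Its block gradients are

$$\nabla_j\Psi(x)=\nabla\phi(x_j-\bar x)+b-\frac1P\sum_l\nabla\phi(x_l-\bar x), \tag{14}$$

and they sum to $Pb$.

Let $G=(M+\lambda)\sqrt P$ and $\mathcal O=\{\|\nabla\Psi\|<G\}$. This open set is nonempty for large $P$, as the next calculation shows. Let $\widehat\Psi$ be the supremum of the tangent planes of $\Psi$ at points of $\mathcal O$. It is convex and $G$-Lipschitz, and it equals $\Psi$ on $\mathcal O$. Put $L=(\widehat\Psi-\widehat\Psi(0))/G$.

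All the tangent planes have the same slope along the diagonal, so the identity in (12) holds with $\gamma=(\alpha-\lambda)/(M+\lambda)$. For small $\lambda$, we have $\gamma^2\ge B(\kappa_d)-\zeta$.

Take $w=\min\{1/2,\lambda/(4\Lambda)\}$. Fix $x\in\mathcal T$ and write $z_j=x_j-\bar x$, so that $\|z_j\|\le w$. Let $\mathcal G$ be the event that each of

$$\frac1P\sum_lU_l,\qquad\frac1P\sum_l\nabla\phi(z_l+U_l),\qquad\frac1P\sum_l\|\nabla\phi(U_l)\|^2$$

is within $P^{-1/4}$ of its mean. The summands are independent and bounded, so Hoeffding's inequality gives $\Pr(\mathcal G^c)\le e^{-\Omega(\sqrt P)}$.

Let $U'$ be $U$ with block $i$ replaced by any vector of norm at most $\rho_+$. This changes each average by $O(1/P)$. On $\mathcal G$, equation (14) gives, for every $j$,

$$\nabla_j\Psi(x+U')=\nabla\phi(z_j+U_j')+v(x)+o(1),\qquad
v(x)=b-\frac1P\sum_l\mathbb E\nabla\phi(z_l+U_l).$$

Here $\|v(x)\|\le\Lambda w$. Consequently,

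$$\|\nabla\Psi(x+U')\|\le(M+2\Lambda w+o(1))\sqrt P<G.$$

On $\mathcal G$, the whole probe ball of block $i$ therefore lies in $\mathcal O$, and $\|\nabla_iL\|=O(P^{-1/2})$ on that ball. Off $\mathcal G$, we use $\|\nabla_iL\|\le1$. These bounds give (V3) and

$$G\,\Phi_i(x)=\mathbb E\nabla\phi(z_i+W)+v(x)+o(1).$$

The component along $e$ is at most $-\lambda+2\Lambda w+o(1)\le-\lambda/2+o(1)$, which gives (V1). The term $v(x)$ is common to all blocks, so strong convexity gives

$$G\langle\Phi_i-\Phi_j,x_i-x_j\rangle\ge\mu\|x_i-x_j\|^2-o(1).$$

This proves (V2).

### B.3 Confinement and Ascent

Put $h=Zh_0/(\varepsilon\sqrt P)$. By (V3), the remainder in (3) is at most $h/2$ for large $P$, uniformly over $\varepsilon\ge\varepsilon_0$. On $\mathcal T$, we thus have

$$\langle F_i,e\rangle\ge h,\qquad
\langle F_i-F_j,\pi(x_i-x_j)\rangle\le-hw\quad\text{if }\|\pi(x_i-x_j)\|\ge w/4. \tag{15}$$

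In particular, $h\le1$. Choose

$$c=\min\Big\{\frac w8,\ \frac{Zh_0w}{20},\ \frac{Zh_0\sqrt{B-\zeta}}2\Big\}.$$

We may assume $\ell_0\le hw/8$, since otherwise (10) is negative. Let $\nu$ be the first exit time from $\mathcal T$.

**Staying in the tube.** Fix a pair $i\ne j$ and put $Q_t=\|\pi(x_i^t-x_j^t)\|^2$. Initially $Q_0<w^2/16$. If $t<\nu$ and $Q_t\ge w^2/16$, then (15) shows that $Q_{t+1}-Q_t$ has conditional mean at most

$$-2hw\ell_t+4\ell_t^2\le-hw\ell_t.$$

Its absolute value is at most $5w\ell_t$.

Fix a time $s$ and let $\vartheta=2h/(25w\ell_s)$. The steps are nonincreasing, so Hoeffding's lemma makes $(e^{\vartheta Q_t})_{t\ge s}$ a supermartingale when stopped at $\nu$ or on reaching $Q_t<w^2/16$.

Suppose this pair causes the exit. Let $s-1$ be the last time before $\nu$ at which $Q<w^2/16$. Then $Q_s\le(w/4+2\ell_0)^2\le w^2/4$, and $Q$ exceeds $w^2$ by the stopping time. For each fixed $s$, Ville's inequality bounds the probability of such an excursion by

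$$e^{-3\vartheta w^2/4}\le e^{-hw/(20\ell_s)}. \tag{16}$$

**Moving uphill.** Let $m_t=\langle\bar x^t,e\rangle$ and $S_t=\sum_{s<t}\ell_s$. Before $\nu$, the increment of $m_t$ has conditional mean at least $h\ell_t$ and absolute value at most $\ell_t$. Hence

$$\exp\Big[\frac h{\ell_0}\Big(m_0+\frac h2S_t-m_t\Big)\Big],$$

stopped at $\nu$, is a supermartingale. Except with probability $e^{-hw/\ell_0}$, we have $m_t\ge m_0-w+hS_t/2$ up to time $\nu$.

Sum (16) over pairs and times $s<T$, and add this last failure probability. With probability at least (10), all iterates before time $T$ stay in $\mathcal T$ and obey the bound on $m_t$. For points of $\mathcal T$, equation (12) and the Lipschitz bound give $L(x)\ge\gamma\sqrt P\langle\bar x,e\rangle-w\sqrt P$. Since $\gamma\le1$ and $|m_0|,|L(x^0)|\le w/8$, we conclude that

$$L(x^t)\ge L(x^0)+\frac c\varepsilon S_t-2\sqrt P.$$

**Truncation.** Replace $L$ by $\max\{L,-3\sqrt P-r\}$, which belongs to $\mathcal F$. On the event above, the two losses agree on a neighborhood of the ball of radius $r$ about each iterate. That ball contains all probes of the step. The run and the values $\sigma(x^t)\ge\gamma$ are therefore unchanged. ∎
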